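# Tilted Dependent Dirichlet Processes: Exact Marginals, Polynomial-Time Posterior Simulation, and Inference under Finite Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

MacEachern asked for a prior on families of distributions with large support, familiar marginals, continuous realizations and a computable posterior. We construct one on arbitrary compact metric covariate and response spaces. A random distribution generated by a Pólya urn with selection is exponentially tilted by an independent random field. The selection cancels the tilt in law, so every marginal is exactly a Dirichlet process. When responses are observed directly, a posterior draw can be simulated to accuracy $\epsilon$ in expected time polynomial in the sample size and $1/\epsilon$, for every data set. For i.i.d. data with finite mutual information between covariate and response, the posterior is consistent in the integrated weak metric. It also satisfies a Bernstein–von Mises theorem for averages, over the observed covariates, of functions with summable expansions in the features of the prior. No continuity or smoothness of the true conditional distributions is assumed.

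*Key Words:* Bernstein–von Mises theorem; exponential tilting; log-concavity; noise floor; permanents; Pólya urn.

## 1 Introduction

The Dirichlet process of Ferguson (1973) comes with unusually strong guarantees. Its posterior can be simulated whatever the data. The posterior is also consistent and asymptotically normal without regularity conditions on the true distribution (Lo, 1983).

Regression calls for a family of distributions $F_x$ indexed by a covariate. When introducing dependent Dirichlet processes, MacEachern (2000) set four goals for a prior on such a family.

1. Large support.
2. Tractable updating.
3. A familiar law for each $F_x$.
4. Continuity of the realized $F_x$ in $x$.

His stick-breaking construction attains goals 1, 3 and 4. For goal 2 it offers a Markov chain over assignments of observations to atoms, with no bound on the running time. Later constructions, reviewed by Quintana, Müller, Jara and MacEachern (2022), often give up goal 3 to ease computation. Independent Dirichlet processes on the cells of a partition are easy to update, but give up goal 4. We know of no earlier process on general covariate spaces that combines goals 1, 3 and 4 with a proof that its posterior can be simulated in polynomial time.

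Large-sample theory has also fallen short of that for a single Dirichlet process. The available results concern kernel mixtures and place regularity conditions on a true conditional density (Pati, Dunson and Tokdar, 2013; Norets and Pati, 2017; Iturriaga, Sing Long and Jara, 2024). They give consistency or rates, but not coverage of credible sets. Bernstein–von Mises theorems for nonparametric regression priors typically require a smooth regression function, as in Ray and van der Vaart (2020).

This article constructs one prior with both kinds of guarantee. The spaces are compact metric, and the prior is built from features satisfying conditions (A1) and (A2) below.

- Every $F_x$ is exactly a Dirichlet process, and $x\mapsto F_x$ is continuous in total variation. If the base measure has full support, so does the prior, uniformly in $x$.
- For every data set of directly observed responses, the posterior can be approximately simulated in polynomial time. The polynomial does not depend on the dimension of either space.
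- At every joint distribution with finite mutual information, the posterior is consistent and satisfies a Bernstein–von Mises theorem over a dense class of linear functionals.

We use "dependent Dirichlet process" in the broad sense of a dependent family with Dirichlet process marginals. Our construction does not use independent stick-breaking processes. It rests on the fact that a Dirichlet process can be factored into a random exponential tilt and a mixture of Dirichlet processes.

Section 2 defines the process. Section 3 establishes the four properties and discusses related work. Section 4 gives the inferential results and applies them to MacEachern's noise floor. Section 5 records the limitations. The two longer proofs are in the appendices.

## 2 Notation and motivating ideas

The covariate space $\mathcal X$ and response space $\mathcal Y$ are compact metric spaces. Euclidean spaces can be accommodated by compactification. Fix a measure $\alpha$ on $\mathcal Y$ with mass $M\in(0,\infty)$. We write $\zeta f=\int f\,d\zeta$ and $|\zeta|=\zeta(\mathcal Y)$, and $\|\cdot\|$ is the supremum norm. The distance $d(\zeta,\zeta')$ is the supremum of $|\zeta f-\zeta'f|$ over 1-Lipschitz $f$ with $\|f\|\le1$. It metrizes weak convergence.

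The *tilt* of a distribution $G$ by a bounded function $w$ is
$$G^w(dy)=e^{w(y)}G(dy)\big/G(e^w).$$
Note that $(G^w)^{w'}=G^{w+w'}$. Let $\mathrm{Dir}(\zeta)$ and $\mathrm{Gam}(\zeta)$ denote the laws of the Dirichlet process and the unit-rate gamma process with parameter $\zeta$. The following facts are standard (Ferguson, 1973; Blackwell and MacQueen, 1973; Lo and Weng, 1989; Tsilevich, Vershik and Yor, 2001).

**Theorem 2.1** *(i) If $\Gamma\sim\mathrm{Gam}(\zeta)$, then $|\Gamma|\sim\mathrm{Gamma}(|\zeta|)$ is independent of $\Gamma/|\Gamma|\sim\mathrm{Dir}(\zeta)$.*

*(ii) If $G\sim\mathrm{Dir}(\zeta)$ and $z_1,z_2,\dots$ are i.i.d. from $G$, then the $z_j$ follow the Pólya urn started at $\zeta$. Given $z_1,\dots,z_J$, the law of $G$ is $\mathrm{Dir}(\zeta+\sum_{j\le J}\delta_{z_j})$.*

*(iii) If $\Gamma\sim\mathrm{Gam}(\zeta)$ and $\log\tau$ is bounded and measurable, then the law of the measure $\Gamma/\tau$ has density*
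$$\Gamma\mapsto\exp\{\zeta\log\tau-\Gamma(\tau-1)\}\tag{1}$$
*with respect to $\mathrm{Gam}(\zeta)$. Consequently, if $G\sim\mathrm{Dir}(\zeta)$, the law of $G^w$ has density*
$$F\mapsto e^{-\zeta w}\,(Fe^{-w})^{-|\zeta|}\tag{2}$$
*with respect to $\mathrm{Dir}(\zeta)$.*

A model of the form $F_x=G^{W(x,\cdot)}$ has a log likelihood that is concave in $W$. However, (2) shows that tilting destroys the Dirichlet law. We therefore perturb the law of $G$ in advance, so that a random tilt restores it. The scalar prototype is the identity $\mathrm{Gamma}(a)\overset{d}{=}e^{-E/a}\,\mathrm{Gamma}(a+1)$, with $E$ an independent standard exponential variable. There, one extra ball in the urn compensates for one exponential factor.

Choose continuous functions $\psi_l:\mathcal Y\to\mathbb R$ and continuous maps $u_l$ from $\mathcal X$ to the unit sphere of $\mathbb R^3$, for $l\ge1$. The *features* are $\varphi_l(x,y)=\psi_l(y)u_l(x)$. We assume throughout:

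**(A1)** $\|\psi_l\|\le\{2(M+4l)l^2\}^{-1}$. In particular, $\|\psi_l\|\le l^{-3}/8$.

**(A2)** The coordinates of the $\varphi_l$ span a dense subspace of $C(\mathcal X\times\mathcal Y)$.

Such features always exist. Take products $g_l(x)\psi_l(y)$ with dense span, rescale them so that $\|g_l\|\le1$ and (A1) holds, and put $u_l=(g_l,(1-g_l^2)^{1/2},0)$.

Let $\chi_1,\chi_2,\dots$ be the sequence $\psi_1,-\psi_1,\psi_1,-\psi_1,\psi_2,-\psi_2,\psi_2,-\psi_2,\dots$. The *urn with selection* starts at $\zeta_0=\alpha$. At step $j$ it draws
$$z_j\sim k_j(z)\frac{\zeta_{j-1}(dz)}{|\zeta_{j-1}|},\qquad k_j(z)=1+\zeta_{j-1}\chi_j-|\zeta_{j-1}|\,\chi_j(z),\tag{3}$$
and sets $\zeta_j=\zeta_{j-1}+\delta_{z_j}$.

In the four steps belonging to $\psi_l$, condition (A1) gives $|k_j-1|\le l^{-2}(M+4l-1)/(M+4l)$. Hence $\kappa=\prod_jk_j(z_j)$ converges uniformly. Since $\prod_{l\ge2}(1-l^{-2})=1/2$ and $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi$, both $\kappa$ and its partial products lie in $[(2M+8)^{-4},183]$.

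The law of the urn has density $\kappa$ with respect to that of the ordinary Pólya urn. So the weak limit $G=\lim\zeta_j/|\zeta_j|$ exists almost surely, and its law is
$$q(G)\,\mathrm{Dir}(\alpha)(dG),\qquad q(G)=\int\kappa\,dG^{\otimes\mathbb N}\in[(2M+8)^{-4},183].\tag{4}$$

**Definition 2.2** *Let $G$ be the limit of the urn (3). Independently, let $\xi_1,\xi_2,\dots$ be i.i.d. in $\mathbb R^3$ with density $e^{-|\xi|}/(8\pi)$, and denote their joint law by $\Pi$. The tilted dependent Dirichlet process is*
$$F_x=G^{W(x,\cdot)},\qquad W=\sum_{l\ge1}\langle\xi_l,\varphi_l\rangle .$$

Put $R=\sum_ll^{-2}|\xi_l|$. Then $\mathbb Ee^{R/2}=\prod_l(1-l^{-2}/2)^{-3}<\infty$. Thus the series for $W$ converges uniformly almost surely, and $\|W\|\le R$. We write $W^L$ for the sum of its first $L$ terms.

## 3 Theoretical Results

We begin with the factorization that explains (3).

**Lemma 3.1** *Let $\chi$ be bounded, and suppose that $k=1+\zeta\chi-|\zeta|\chi$ is bounded below by a positive constant. Draw $z\sim k\zeta/|\zeta|$, then $G\sim\mathrm{Dir}(\zeta+\delta_z)$, and independently a standard exponential $E$. Then $G^{E\chi}\sim\mathrm{Dir}(\zeta)$.*

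Proof. By Theorem 2.1(ii), $G$ has density $Gk$ with respect to $\mathrm{Dir}(\zeta)$. By (2), the density of $G^{E\chi}$ at $F$ is therefore
$$\int_0^\infty (F^{-t\chi}k)\,r(t)\,dt,\qquad r(t)=e^{-t}e^{-t\zeta\chi}(Fe^{-t\chi})^{-|\zeta|}.$$
Differentiation gives $r'/r=-1-\zeta\chi+|\zeta|F^{-t\chi}\chi=-F^{-t\chi}k$. The lower bound on $k$ forces $r(t)\to0$, so the integral equals $r(0)=1$. ∎

**Theorem 3.2** *For every $x\in\mathcal X$, $F_x\sim\mathrm{Dir}(\alpha)$.*

Proof. For a unit vector $u$, the density of $\langle\xi_l,u\rangle$ at $t$ is $\frac14\int_{|t|}^\infty se^{-s}ds=(1+|t|)e^{-|t|}/4$. This is the density of $E_1-E_2+E_3-E_4$ for independent standard exponentials. Hence $W(x,\cdot)$ has the law of $\sum_jE_j\chi_j$, whatever $x$ is.

Switch off the selection after step $J$, and call the limit of the urn $G_J$. Given $z_1,\dots,z_J$, it has law $\mathrm{Dir}(\zeta_J)$. Apply Lemma 3.1 for $j=J,J-1,\dots,1$. This shows that, given $z_1,\dots,z_{j-1}$, the tilt of $G_J$ by $\sum_{i=j}^JE_i\chi_i$ has law $\mathrm{Dir}(\zeta_{j-1})$. For $j=1$ the law is $\mathrm{Dir}(\alpha)$.

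As $J\to\infty$, the law of $G_J$ converges to that of $G$ in total variation, because the partial products of $\kappa$ converge uniformly. The independent series $\sum E_j\chi_j$ converges uniformly almost surely. Passing to the limit proves the result. ∎

The next result gives goals 1 and 4.

**Theorem 3.3** *Almost surely, $x\mapsto F_x$ is continuous in total variation. If $\alpha$ has full support, then for every weakly continuous family $x\mapsto F^0_x$ and every $\epsilon>0$, the event $\sup_xd(F_x,F^0_x)<\epsilon$ has positive probability.*

Proof. The derivative of $G^{w+t(w'-w)}(A)$ in $t$ is a covariance of $1_A$ and $w'-w$. Hence
$$\|G^w-G^{w'}\|_{TV}\le\|w-w'\|,\tag{5}$$
and continuity follows from uniform continuity of $W$.

Cover $\mathcal Y$ by open $\delta$-balls with distinct centers $t_1,\dots,t_K$, and take a subordinate continuous partition of unity $f_1,\dots,f_K$. The functions $p_k(x)=(1-\delta)F^0_xf_k+\delta/K$ are continuous and positive, and $d(F^0_x,\sum_kp_k(x)\delta_{t_k})\le3\delta$. This approximating family arises from $G^0$ uniform on the $t_k$ and any continuous $W^0$ with $W^0(x,t_k)=\log p_k(x)$.

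By (A2), $W$ has full support in $C(\mathcal X\times\mathcal Y)$. By (4), $G$ has full weak support. They are independent. Finally, (5) and equicontinuity of the sections of $W^0$ show that $(W,G)\mapsto F_x$ is continuous at $(W^0,G^0)$, uniformly in $x$. ∎

Now let $y_i\sim F_{x_i}$ independently, for $i=1,\dots,n$. Write $W_i=W(x_i,\cdot)$ and $\alpha_n=\alpha+\sum_i\delta_{y_i}$. By Theorem 2.1(ii), the posterior is
$$\Pi_n(d\xi,dG)\propto q(G)e^{\ell(W,G)}\,\Pi(d\xi)\,\mathrm{Dir}(\alpha_n)(dG),\qquad \ell(W,G)=\sum_i\{W_i(y_i)-\log Ge^{W_i}\}.\tag{6}$$
We always use this version of the posterior. The next theorem shows that it is defined for every data set. For $v\in\mathbb R^n$, set
$$\tau(y)=1+\sum_ie^{v_i+W_i(y)},\qquad H(\xi,v)=\sum_i\{v_i+W_i(y_i)\}-\alpha_n\log\tau .$$

**Theorem 3.4** *For every data set, $H$ is jointly concave and $Z_n=\int e^H\,dv\,d\Pi$ is finite. Let $Q_n$ be the following law. Draw $(\xi,v)$ from $Z_n^{-1}e^H\,dv\,d\Pi$, draw $\Gamma^*\sim\mathrm{Gam}(\alpha_n)$ independently, and set $\Gamma=\Gamma^*/\tau$ and $G=\Gamma/|\Gamma|$. Then:*

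*(i) $\Pi_n(d\xi,dG)\propto q(G)\,Q_n(d\xi,dG)$.*

*(ii) Under $Q_n$, the variables $E_i=e^{v_i}\Gamma e^{W_i}$ are i.i.d. standard exponentials, independent of $(\xi,\Gamma)$. Moreover $|\Gamma|\sim\mathrm{Gamma}(M)$ and $\Gamma^*=\Gamma+\sum_iE_iF_{x_i}$.*

*(iii) With $c=\min(M,1)$ and a constant $C$ depending only on $M$,*
$$\mathbb E_{Q_n}\exp\Big\{\frac R8+\frac{c}{8n}\sum_i|v_i|\Big\}\le e^{Cn\log(n+1)}.\tag{7}$$

Proof. Concavity holds because $\log\tau(y)$ is a log-sum-exp of linear functions. We have $v_i+W_i(y_i)-\log\tau(y_i)\le\min(0,v_i+R)$ and $\alpha\log\tau\ge M(\max_iv_i-R)_+$. Thus $H\le-(c/n)\sum_i(|v_i|-R)_+$, and
$$\int\exp\Big\{H+\frac R8+\frac c{8n}\sum_i|v_i|\Big\}dv\le e^{R/4}\Big(2R+\frac{4n}c\Big)^n\le n!\,8^ne^{n/(2c)}e^{R/2}.\tag{8}$$
The right side is $\Pi$-integrable, so $Z_n<\infty$.

By (1), the density of $(\xi,v,\Gamma)$ with respect to $\Pi\times dv\times\mathrm{Gam}(\alpha_n)$ is
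$$Z_n^{-1}\prod_i\exp\{v_i+W_i(y_i)-e^{v_i}\Gamma e^{W_i}\}.$$
This gives the law of the $E_i$. Integrating out $v$ leaves the density
$$Z_n^{-1}\prod_i\frac{e^{W_i(y_i)}}{\Gamma e^{W_i}}=Z_n^{-1}|\Gamma|^{-n}e^{\ell(W,G)}.\tag{9}$$
Theorem 2.1(i) now yields part (i), the law of $|\Gamma|$, and
$$Z_n=\frac1{M(M+1)\cdots(M+n-1)}\int e^\ell\,d\Pi\,d\,\mathrm{Dir}(\alpha_n).\tag{10}$$
Also $\sum_iE_iF_{x_i}=(\tau-1)\Gamma$, which completes (ii). Since $\ell\ge-2nR$, Jensen's inequality in (10) gives $Z_n\ge e^{-Cn\log(n+1)}$. Together with (8), this proves (iii). ∎

### 3.1 A computational strategy

Theorem 3.4 reduces updating to a log-concave draw, a draw from Ferguson's posterior and a rejection step. No partition of the observations is sampled. The tuning constants $B,L,J,S$ below are specified in Appendix B.

**Algorithm 3.1.**

1. Form $\hat H$ from $H$ by replacing $W$ with $W^L$, and $\alpha$ with $M$ times the empirical distribution of $J$ draws from $\alpha/M$.
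2. Use a log-concave sampler to draw $(\xi_1,\dots,\xi_L,v)$ from the density proportional to $\exp(\hat H-\sum_{l\le L}|\xi_l|)$ on the box $|\xi_l|_\infty\le l^2B$, $|v_i|\le B$.
3. Generate the first $J$ terms of Sethuraman's (1994) series for $\mathrm{Dir}(\alpha_n)$. Divide by $\tau$, computed with $W^L$, and normalize to obtain $\hat G$.
4. Draw $z_1,\dots,z_S$ independently from $\hat G$. With probability $\prod_{j\le S}k_j(z_j)/183$, return $\hat F_x=\hat G^{W^L(x,\cdot)}$. Otherwise start again.

We count real arithmetic, elementary functions, evaluation of a feature, and a draw from $\alpha/M$ or the uniform distribution as unit operations.

**Theorem 3.5** *For every data set and $\epsilon\in(0,1)$, the tuning constants can be chosen so that the output of Algorithm 3.1 can be coupled with $F\sim\Pi_n$ to satisfy*
$$\Pr\Big(\sup_{x\in\mathcal X}\|\hat F_x-F_x\|_{TV}>\epsilon\Big)\le\epsilon .$$
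*The expected number of operations is bounded by a polynomial in $n$ and $1/\epsilon$ that depends only on $M$.*

Proof. See Appendix B.

### 3.2 Connections

The closest earlier model is that of Alam, Rathouz and Müller (2025), who tilt a Dirichlet process by functions linear in $y$. They point out that the resulting marginals are no longer Dirichlet processes. Sun, Paisley and Liu (2017) tilt the weights of a gamma process by Gaussian processes. The latent variables in Theorem 3.4 go back to James, Lijoi and Prünster (2009). For fixed tilts, the conditional laws of $v$ and $\Gamma$ are Propositions 2 and 3 of Alam et al. The additions here are the urn that restores the marginals and the use of joint concavity to bound the running time.

Lee, Zito, Sang and Dunson (2024) use features of unit length to keep beta marginals fixed, and insert the resulting processes into stick-breaking weights. Our maps $u_l$ serve the same purpose. Walker and Muliere (2003) preserve Dirichlet marginals by means of latent samples. The support of stick-breaking dependent processes is treated by Barrientos, Jara and Quintana (2012).

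## 4 Regression Modelling

Let $\mathcal H$ consist of the functions $h=\sum_l\langle a_l,\varphi_l\rangle$ with $\sum_l|a_l|<\infty$. Let $\|h\|_*$ be the infimum of $\sum_l|a_l|$ over such representations, and let $\mathcal H_1$ be the unit ball. Any countable collection of continuous products $g(x)\psi(y)$ can be placed in $\mathcal H$ by the choice of features.

When both spaces are unit cubes, one may take $u_l(x)=(\cos\omega\cdot x,\sin\omega\cdot x,0)$ and $\psi_l$ proportional to $\cos\omega'\cdot y$ or $\sin\omega'\cdot y$. List the integer frequencies $(\omega,\omega')$ by increasing length, and use the amplitudes in (A1). Then $\mathcal H$ contains every infinitely differentiable function, because such a function has a periodic extension with rapidly decreasing Fourier coefficients.

The fitted and empirical joint distributions are
$$\Psi_n=\frac1n\sum_i\delta_{x_i}\otimes F_{x_i},\qquad\mathbb P_n=\frac1n\sum_i\delta_{(x_i,y_i)}.$$
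Our first result assumes nothing about how the data arose.

**Theorem 4.1** *For every data set, every nonzero $h\in\mathcal H$ and every $r>0$,*
$$\Pi_n\Big(|\Psi_nh-\mathbb P_nh|>\frac{\|h\|_*}n+r\Big)\le2\exp\Big(-\frac{nr^2}{2\|h\|^2}\Big).$$
*The same bound holds under $Q_n$.*

Proof. Shifting each $\xi_l$ by $ta_l$ changes $\Pi$ by the density $\exp\sum_l(|\xi_l|-|\xi_l-ta_l|)$. Its logarithm is at most $|t|\sum|a_l|$ in absolute value. Hence, under either measure,
$$\big|\log\mathbb E\exp\{\ell(W+th,G)-\ell(W,G)\}\big|\le|t|\,\|h\|_*.\tag{11}$$
With $h_i=h(x_i,\cdot)$, the exponent equals
$$tn(\mathbb P_nh-\Psi_nh)-\sum_i\log F_{x_i}e^{t(h_i-F_{x_i}h_i)}.\tag{12}$$
By Hoeffding's lemma, the last sum is at most $nt^2\|h\|^2/2$. Chernoff's bound finishes the proof. ∎

By (A2), $\Psi_n$ therefore converges weakly in probability to any weak limit of $\mathbb P_n$. This alone does not control the conditional distributions, since $F_x$ might oscillate rapidly in $x$.

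From now on, the pairs $(x_i,y_i)$ are i.i.d. from a distribution $P$ with marginals $P_X,P_Y$ and conditional distributions $F^0_x$. We assume only that
$$I=\mathrm{KL}(P\,\|\,P_X\otimes P_Y)<\infty.\tag{13}$$
This holds whenever $x$ or $y$ takes finitely many values. It also holds whenever $P$ has a bounded density with respect to some product probability measure, however irregular that density is. It excludes, for example, a continuously distributed response that is an exact function of the covariate.

**Theorem 4.2** *Under (13), with expectation taken over the data and $F\sim\Pi_n$,*
$$\mathbb E\,\frac1n\sum_id(F_{x_i},F^0_{x_i})\to0\qquad\text{and}\qquad\mathbb E\int d(F_x,F^0_x)\,P_X(dx)\to0 .$$

Proof. See Appendix A.

The $F_x$ are discrete and the model is undominated, so the usual testing theorems do not apply directly. The proof shows instead that a posterior draw carries asymptotically no more mutual information than $P$. Persistent oscillation would add information, and is thereby excluded.

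Write $\Psi^0_n=n^{-1}\sum_i\delta_{x_i}\otimes F^0_{x_i}$. Let $\mathbb G$ be the centered Gaussian process with covariance
$$\mathbb E\,\mathbb Gh\,\mathbb Gh'=\int\mathrm{Cov}_{F^0_x}\{h(x,\cdot),h'(x,\cdot)\}\,P_X(dx).$$

**Theorem 4.3** *Under (13), the posterior law of $\sqrt n(\Psi_n-\mathbb P_n)$ converges weakly in $\ell^\infty(\mathcal H_1)$, in probability, to the law of $\mathbb G$. The sampling law of $\sqrt n(\mathbb P_n-\Psi_n^0)$ has the same limit.*

Proof. We use the Laplace transform method of Castillo and Rousseau (2015). Put $U_n=\sqrt n(\Psi_n-\mathbb P_n)$. For $h\in\mathcal H$, put $V_n=n^{-1}\sum_i\mathrm{Var}_{F_{x_i}}h_i$. Replace $t$ by $-t/\sqrt n$ in (11) and expand (12). Since $h$ is bounded,
$$\mathbb E_{\Pi_n}\exp\{tU_nh-t^2V_n/2\}=1+O(n^{-1/2})$$
uniformly in the data.

The sections of $h$ and $h^2$ are equicontinuous, so they can be uniformly approximated by functions with a common Lipschitz constant. Theorem 4.2 and the law of large numbers then give $V_n\to\sigma^2=\mathrm{Var}\,\mathbb Gh$ in probability. The variable $V_n$ is bounded, and so is $\mathbb E_{\Pi_n}e^{2tU_nh}$ by Theorem 4.1. By Cauchy–Schwarz, $\mathbb E_{\Pi_n}e^{tU_nh}\to e^{t^2\sigma^2/2}$ in probability. Linearity in $h$ gives convergence of the finite-dimensional laws.

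Integrating the bound of Theorem 4.1 for each coordinate of each $\varphi_l$ gives
$$\mathbb E_{\Pi_n}\sup_{l>L}|U_n\varphi_l|\le3n^{-1/2}+8\sum_{l>L}\|\psi_l\|.$$
Thus $(U_n\varphi_l)_l$ converges in the space of null sequences with the supremum norm. The process on $\mathcal H_1$ is a bounded linear image of this sequence.

For the sampling law, apply the central limit theorem to $h(x_i,y_i)-F^0_{x_i}h_i$. The analogous tail bound follows from second moments. ∎

### 4.1 The noise floor

MacEachern (2000, Section 4.1) fits a nonparametric model and then summarizes it by a line. When the regression is not linear, the slope depends on how the covariate values are weighted. He uses the range of slopes over a family of weightings to assess what he calls the noise floor. Theorem 4.3 supplies valid uncertainty statements for such an analysis.

Let $\mathcal X\subset\mathbb R^k$, $\mathcal Y\subset\mathbb R$ and $\tilde x=(1,x)$. For a weight function $m\ge0$, put $A_{n,m}=\mathbb P_n(m\tilde x\tilde x^{t})$ and
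$$\beta_m=A_{n,m}^{-1}\Psi_n(m\tilde xy),\qquad\hat\beta_m=A_{n,m}^{-1}\mathbb P_n(m\tilde xy),\qquad\beta^0_m=A_{n,m}^{-1}\Psi^0_n(m\tilde xy).$$
These are the weighted least squares fits, at the observed covariates, to the posterior draw, the data and the true regression function.

**Corollary 4.4** *Assume (13). Let $\mathcal M\subset C(\mathcal X)$ be a compact set of weights. Suppose that each $A_m=P_X(m\tilde x\tilde x^t)$ is nonsingular and that the coordinates of $m\tilde xy$ are bounded in $\|\cdot\|_*$, uniformly over $\mathcal M$. Then the posterior law of $\sqrt n(\beta_m-\hat\beta_m)$, in probability, and the sampling law of $\sqrt n(\hat\beta_m-\beta^0_m)$ both converge, as bounded processes on $\mathcal M$, to $A_m^{-1}\mathbb G(m\tilde xy)$.*

*Fix a coordinate $j$ whose limit is not identically zero, and $a\in(0,1)$. Let $r_n$ be the posterior $1-a$ quantile of $\sup_m|\beta_{m,j}-\hat\beta_{m,j}|$. Then the band $\hat\beta_{m,j}\pm r_n$ covers $\beta^0_{m,j}$ for all $m\in\mathcal M$ with probability tending to $1-a$.*

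Proof. By compactness, $A_{n,m}^{-1}\to A_m^{-1}$ uniformly almost surely. Now apply Theorem 4.3. The supremum norm of a nonzero tight centered Gaussian process has a continuous distribution function that is strictly increasing on $(0,\infty)$. Hence $\sqrt n\,r_n$ converges in probability to its $1-a$ quantile. ∎

On the coverage event, the true range of slopes is within $2r_n$ of the fitted range. The limiting covariance involves $\mathrm{Var}(y\mid x)$ and not the lack of fit of the line. It is the covariance that Abadie, Imbens and Zheng (2014) obtain for inference conditional on the covariates. With trigonometric features, the corollary covers smoothed sliding windows of fixed width for which the $A_m$ are nonsingular.

## 5 Conclusions

Exact Dirichlet marginals, continuous realizations and full support are compatible with polynomial-time posterior simulation for every directly observed data set. Under finite mutual information, the same prior gives consistent predictions and calibrated linear summaries without smoothness of the truth.

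The results have limits. The $F_x$ share their atoms, and (A1) makes them similar a priori, so the family does not include independent Dirichlet processes. When the $y_i$ are latent, Algorithm 3.1 supplies the update of $F$ in a Gibbs sampler, but we do not bound the mixing time of that larger chain. The running-time polynomial has not been optimized. Finally, Theorem 4.2 gives no rate for the conditional distributions themselves.

## 7 Appendix A

### 7.1 Proof of Theorem 4.2

By (4) and Theorem 3.4(i), $\Pi_n$ is bounded by a constant multiple of the $(\xi,G)$ marginal of $Q_n$. It therefore suffices to work under $Q_n$. Unless stated otherwise, $\mathbb E$ averages over the data and $Q_n$. Write $P_\otimes=P_X\otimes P_Y$.

We use two published results. The Donsker–Varadhan formula states that
$$\mathrm{KL}(\mu\|\nu)=\sup_g\{\mu g-\log\nu e^g\}$$
for probability measures on a Polish space. The supremum may be taken over bounded measurable or over bounded continuous $g$ (Dupuis and Ellis, 1997). Brègman's (1973) theorem states that a square 0–1 matrix with positive column sums $r_i$ has permanent at most $\prod_i(r_i!)^{1/r_i}$.

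**Part one. Integration by parts.** Rosa (2026) gives other uses of this device for posteriors. Fix the data, and let
$$s_l=\nabla_{\xi_l}\ell=n(\mathbb P_n-\Psi_n)\varphi_l,\qquad\text{so that}\quad|s_l|\le nl^{-3}/4 .$$
Given $G$ and the other coefficients, $\xi_l$ has density $p\propto e^{\ell-|\xi_l|}$. This decays exponentially, because $\ell\le-\sum_i\log G(\{y_i\})<\infty$. Integrating the divergence of $\xi_lp$, with integrability supplied by (7), gives
$$\mathbb E\langle\xi_l,s_l\rangle=\mathbb E|\xi_l|-3 .$$

Put $D=\lceil\sqrt n\rceil$. For $l\le D$ we use the lower bound $-3$. For $l>D$ we have $|s_l|\le1/4$, so the identity gives $\mathbb E|\xi_l|\le4$. Since $\sum_l\langle\xi_l,s_l\rangle=n(\mathbb P_n-\Psi_n)W$, summation yields
$$\mathbb E\sum_i\{F_{x_i}W_i-W_i(y_i)\}\le3D+1,\qquad\mathbb E\|W-W^D\|\le1/n.\tag{14}$$

**Part two. A bound on overfitting.** For a continuous function $w$, define
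$$\Lambda(w)=\sup_{b\in\mathbb R^n}\sum_i\Big\{w(x_i,y_i)-b_i-\mathbb E'\log\Big(\frac1n\sum_jE_j'e^{w(x_j,y_i)-b_j}\Big)\Big\},$$
where $\mathbb E'$ averages over fresh independent standard exponentials $E'_j$. The map $\Lambda$ is $2n$-Lipschitz, and $\Lambda(0)\ge0$. We claim that
$$\mathbb E\Lambda(W)\le nI+o(n).\tag{15}$$

Let $K_{ji}\propto e^{w(x_j,y_i)-b_j}$, normalized so that $\sum_jK_{ji}=1$. Let $\rho_i=-\mathbb E'\log\sum_jE'_jK_{ji}$. The $i$th summand above is $\log(nK_{ii})+\rho_i$. Jensen's inequality gives $0\le\rho_i\le\gamma$, where $\gamma=-\mathbb E'\log E'_1<1$. In particular $\Lambda\le n\log n+n$.

Fix $\lambda\in(0,1)$ and set $a_{ji}=(nK_{ji}e^{\rho_i})^\lambda$. We first show that, uniformly in $w$, $b$ and the data,
$$\sum_ja_{ji}\le n\{1+o(1)\}.\tag{16}$$
Let $\delta=n^{-1/2}$, and let $\theta$ be the sum of the entries $K_{ji}\le\delta$ in column $i$. There are at most $\sqrt n$ other entries in that column. Concavity, applied to the two groups separately, gives
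$$\frac1n\sum_j(nK_{ji})^\lambda\le\theta^\lambda+n^{-(1-\lambda)/2}.$$
It thus suffices to show that $\theta e^{\rho_i}\le1+o(1)$. This is immediate if $\theta\le e^{-\gamma}$. Otherwise, use Jensen's inequality and the bound $\log(1+tK)\ge(K/\delta)\log(1+t\delta)$ for $K\le\delta$:
$$e^{\rho_i}\le\mathbb E'\Big(\sum_jE'_jK_{ji}\Big)^{-1}=\int_0^\infty\prod_j(1+tK_{ji})^{-1}dt\le\int_0^\infty(1+t\delta)^{-\theta/\delta}dt=\frac1{\theta-\delta}.$$
This proves (16).

The entries of $a$ are at most $A=(3n)^\lambda$. Each column of $a/A$ therefore lies in the polytope $\{t\in[0,1]^n:\sum t_j\le r\}$, for an integer $r\sim n/A\to\infty$. The vertices of this polytope are 0–1 vectors, and the permanent is linear in each column. Brègman's theorem and Stirling's formula give
$$\mathrm{per}(a)\le A^n(r!)^{n/r}\le n!\,e^{o(n)}.$$

Under $P_\otimes^n$, the re-paired data $(x_{\pi(i)},y_i)$ have the same law for every permutation $\pi$. After relabelling $b$, re-pairing changes the objective defining $\Lambda$ by an amount that does not depend on $b$. So one choice of $b$ comes within 1 of the supremum for all $\pi$ simultaneously. Averaging over $\pi$ yields, uniformly in $w$,
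$$P_\otimes^ne^{\lambda\Lambda(w)}\le e\,P_\otimes^n\{\mathrm{per}(a)/n!\}\le e^{o(n)}.$$

The set $\mathcal W=\{\sum_{l\le D}\langle\xi_l,\varphi_l\rangle:\max_l|\xi_l|\le n^3\}$ has a $1/n$-net with $e^{O(D\log n)}=e^{o(n)}$ elements. Thus the last bound also holds for $\sup_{\mathcal W}\Lambda$. Since $\mathrm{KL}(P^n\|P_\otimes^n)=nI$, the Donsker–Varadhan formula gives
$$\lambda\,\mathbb E\sup_{\mathcal W}\Lambda\le nI+o(n).$$
By (7), the probability that $W^D\notin\mathcal W$ is at most $e^{-n}$ for large $n$. Combining this with $\Lambda\le n\log n+n$, the Lipschitz property and (14) gives $\mathbb E\Lambda(W)\le nI/\lambda+o(n)$. Letting $\lambda\uparrow1$ proves (15).

**Part three. The information in a posterior draw.** Define
$$f(x,y)=\frac{n\,e^{W(x,y)}}{\tau(y)\,\Gamma e^{W(x,\cdot)}},\qquad\mu_n=\frac1n\sum_iE_i\,\delta_{x_i}\otimes F_{x_i},\qquad\nu_n=\Big(\frac1n\sum_iE_i\delta_{x_i}\Big)\otimes\frac{\Gamma^*}n .$$
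Then $F_x=f(x,\cdot)\Gamma^*/n$ and $\mu_n=f\nu_n$.

Put $b_i=\log\Gamma e^{W_i}$. We have $\tau\ge\sum_jE_je^{W_j-b_j}$, and the $E_j$ are independent of the data, $W$ and $b$. Hence (15) implies
$$\mathbb E\sum_i\log f(x_i,y_i)\le\mathbb E\Lambda(W)\le nI+o(n).\tag{17}$$

By Theorem 3.4(ii),
$$\mathbb E\Big\{n\mu_n\log f-\sum_i\log f(x_i,y_i)\Big\}=\mathbb E\sum_i\{F_{x_i}W_i-W_i(y_i)\}+\mathbb E\Big\{\sum_i\log\tau(y_i)-\Gamma^*\log\tau\Big\}+\mathbb E\,\Gamma\log\tau .$$
All terms are integrable, by (7) and $|b_i|\le|\log|\Gamma||+R$. The first term on the right is $O(\sqrt n)$ by (14). The second equals $-\mathbb E\,\alpha\log\tau\le0$, because given the data $\Gamma^*$ is independent of $\tau$ and has mean $\alpha_n$. For the third,
$$\Gamma\log\tau\le2\Gamma\sqrt\tau\le2(|\Gamma|\,|\Gamma^*|)^{1/2},$$
which has expectation at most $2\{M(M+n)\}^{1/2}$. We conclude that
$$\mathbb E\,\mu_n\log f\le I+o(1).\tag{18}$$

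**Part four. Consistency at the observed covariates.** We use the principle that weak convergence and an entropy bound imply strong approximation, as in Borwein and Lewis (1991).

Theorem 4.1, (A2) and the independence of the $E_i$ from $F$ show that $\mu_n\to P$ weakly in probability. Means and variances show that $\Gamma^*/n\to P_Y$ and $n^{-1}\sum E_i\delta_{x_i}\to P_X$. Hence $\nu_n\to P_\otimes$ in the same sense. The total masses have bounded moments of all orders, so expectations of integrals of continuous functions also converge.

Fix $\epsilon>0$. Choose a continuous $g_0$ with $Pg_0-\log P_\otimes e^{g_0}\ge I-\epsilon$, and set $g(x,y)=g_0(x,y)-\log P_Ye^{g_0(x,\cdot)}$. By Jensen's inequality,
$$Pg\ge I-\epsilon,\qquad P_Ye^{g(x,\cdot)}=1\ \text{ for all }x.\tag{19}$$
Consider
$$\Delta_n=\nu_n\{f\log(f/e^g)-f+e^g\}=\mu_n\log f-\mu_ng-\mu_n1+\nu_ne^g .$$
Its integrand is nonnegative. By (18) and (19), $\mathbb E\Delta_n\le\epsilon+o(1)$.

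The inequality $(\sqrt s-\sqrt t)^2\le s\log(s/t)-s+t$ and Cauchy–Schwarz give $\mathbb E\,\nu_n|f-e^g|\le2\sqrt\epsilon+o(1)$. With $f_0=dP/dP_\otimes$, the same argument gives $P_\otimes|f_0-e^g|\le2\sqrt\epsilon$. Writing $g_x=g(x,\cdot)$, we have
$$d(F_x,F^0_x)\le\frac{\Gamma^*}n|f(x,\cdot)-e^{g_x}|+d\Big(e^{g_x}\frac{\Gamma^*}n,\,e^{g_x}P_Y\Big)+P_Y|f_0(x,\cdot)-e^{g_x}|.$$
The middle term tends to zero in probability, uniformly in $x$, by equicontinuity, and it has bounded moments. Evaluate the display at $x_i$, multiply by $E_i/n$, sum and take expectations. As the $E_i$ are independent of the data and $F$,
$$\mathbb E\,\frac1n\sum_id(F_{x_i},F^0_{x_i})\le4\sqrt\epsilon+o(1).$$
This proves the first assertion.

On $\{f>n^{1/4}\}$, the integrand of $\Delta_n$ is at least $f(\frac14\log n-\|g\|-1)$. Since $\epsilon$ is arbitrary, we also obtain
$$\mathbb E\,\mu_n(f>n^{1/4})=o(1/\log n).\tag{20}$$

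**Part five. New covariate values.** We show that, given the responses and a small subsample of covariates, a posterior draw carries little information about the other covariates. The final step is the generalization argument of Xu and Raginsky (2017).

Let $B_j(y)=e^{v_j+W_j(y)}/\tau(y)=E_jf(x_j,y)/n$, so that $1/\tau+\sum_jB_j=1$. Let $B^+=\sum_jB_j1\{B_j>n^{-1/2}\}$. Given the data, $B^+$ is independent of $\Gamma^*$. Since $B_j\Gamma^*=E_jF_{x_j}$, equation (20) gives
$$\mathbb E\sum_iB^+(y_i)\le\mathbb E\,\Gamma^*B^+\le n\,\mathbb E\mu_n(f>n^{1/4})+n\,\mathbb E[E_1;E_1>n^{1/4}]=o(n/\log n).$$

Independently of everything else, include each index in a set $\mathcal S$ with probability $n^{-1/4}$. Put
$$\hat\tau=1+n^{1/4}\sum_{j\in\mathcal S}e^{v_j+W_j}.$$
Fix $\delta\in(0,1/4)$, and call $i$ *exceptional* if $\hat\tau(y_i)<(1-2\delta)\tau(y_i)$. After discarding the terms with $B_j>n^{-1/2}$, the ratio $\hat\tau/\tau$ has mean $1-B^+$ and variance at most $n^{-1/4}$ over the choice of $\mathcal S$. By the inequalities of Markov and Chebyshev, the number $N$ of exceptional indices satisfies
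$$\mathbb EN\le\delta^{-1}\mathbb E\sum_iB^+(y_i)+\delta^{-2}n^{3/4}=o(n/\log n).$$

Form a list $\mathbf c$ of integers. It records $\lfloor v_j/\delta\rfloor$ for $j\in\mathcal S$, and the pair $(i,\lfloor\log\tau(y_i)/\delta\rfloor)$ for each exceptional $i$. Fix a probability $p$ on finite lists of integers with $-\log p(\mathbf c)\le C\{1+\sum_j\log(2+|c_j|)\}$. The entries of our list are $O(n+R+\max_i|v_i|)$, and this quantity has mean $O(n^3)$ by (7). Using $\log t\le4\log n+t/n^4$, and the fact that the list has at most $3n$ entries, we get
$$\mathbb E\{-\log p(\mathbf c)\}=O(\log n)\,(n^{3/4}+\mathbb EN)+O(1)=o(n).$$

Define $\tilde\tau$ by the formula for $\hat\tau$, with each $v_j$ rounded down to a multiple of $\delta$. At exceptional points, instead let $\log\tilde\tau$ be the rounded value of $\log\tau$. Then
$$\tilde\tau\ge1,\qquad\log\frac{\tau(y_i)}{\tilde\tau(y_i)}\le5\delta\ \text{ for all }i,\qquad\mathbb E\,\Gamma(\tilde\tau-1)\le n+M+\mathbb EN .$$
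For the last bound, $\Gamma(\hat\tau-1)=n^{1/4}\sum_{j\in\mathcal S}E_j$ has mean $n$. The exceptional points add at most their $\Gamma^*$-mass, and given the data they are independent of $\Gamma^*$.

Let $\mathcal F$ be generated by all the responses, $\mathcal S$ and $(x_j)_{j\in\mathcal S}$. Given $\mathcal F$, the function $\tilde\tau$ is determined by $\mathbf c$ and $\xi$. For inadmissible lists, set $\tilde\tau=1$. Define an $\mathcal F$-measurable reference law for $(\mathbf c,\xi,\Gamma)$ as follows: draw $\mathbf c\sim p$ and $\xi\sim\Pi$ independently, and divide an independent $\mathrm{Gam}(\alpha_n)$ process by $\tilde\tau$.

Consider the actual law of $(\mathbf c,\xi,\Gamma)$ given all the data and $\mathcal S$. The conditional probability of $\mathbf c$ given $(\xi,\Gamma)$ is at most one. So, by (1) and (9), its log density with respect to the reference law is at most
$$-\log p(\mathbf c)+\sum_i\log f(x_i,y_i)-n\log n+\sum_i\log\frac{\tau(y_i)}{\tilde\tau(y_i)}+\Gamma(\tilde\tau-1)-\log Z_n.\tag{21}$$

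To bound $Z_n$, take $g$ as in (19) and restrict the integral in (10) to $\|W-g\|\le\epsilon$. This event has positive prior probability. Jensen's inequality in $G$ gives
$$\log\int e^\ell\ge\log\Pi(\|W-g\|\le\epsilon)-2n\epsilon+\sum_i\Big\{g(x_i,y_i)-\log\frac{\alpha_ne^{g_{x_i}}}{M+n}\Big\}.$$
The last logarithms are bounded and tend to zero uniformly, almost surely. Since $\epsilon$ is arbitrary, (10) and Stirling's formula give
$$\mathbb E\log Z_n\ge nI-n\log n+n-o(n).$$
Together with (17), this bounds the expectation of (21) by $5\delta n+o(n)$.

Given $\mathcal F$, the $x_i$ with $i\notin\mathcal S$ are independent with laws $f_0(\cdot,y_i)P_X$. Put $r_F(x)=d(F_x,F_x^0)\in[0,2]$ and
$$T=\sum_{i\notin\mathcal S}\big[P_X\{r_Ff_0(\cdot,y_i)\}-r_F(x_i)\big].$$
If $F$ were drawn from the reference law, independently of these covariates, Hoeffding's lemma would bound the conditional mean of $e^{tT}$ by $e^{nt^2/2}$. The Donsker–Varadhan formula, applied conditionally on $\mathcal F$, therefore gives
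$$t\,\mathbb ET\le5\delta n+nt^2/2+o(n).$$
Take $t=\sqrt\delta$. As $T$ does not depend on $\delta$, it follows that $\limsup\mathbb ET/n\le0$.

Finally, $\mathbb E\,P_X|n^{-1}\sum_if_0(\cdot,y_i)-1|\to0$. This follows from the $L^1$ law of large numbers at almost every $x$ and bounded convergence. The indices in $\mathcal S$ contribute $O(n^{-1/4})$ in mean, so
$$\mathbb E\,P_Xr_F\le\mathbb E\,\frac1n\sum_ir_F(x_i)+o(1).$$
The right side tends to zero by Part four. ∎

## 8 Appendix B

We prove Theorem 3.5, using the following consequence of the sampling theorems of Applegate and Kannan (1991) and Lovász and Vempala (2007). Suppose a concave, $A$-Lipschitz function can be evaluated on a box in $\mathbb R^s$ with side lengths between 1 and $A$. Then the density proportional to its exponential can be sampled within total variation $\eta$, using a number of operations and evaluations polynomial in $s$, $A$ and $1/\eta$.

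Fix a small $\eta>0$. Below, "polynomial" means polynomial in $n$ and $1/\eta$, and all constants depend only on $M$. We compare Algorithm 3.1 with an ideal sampler. The ideal sampler draws from $Q_n$, draws $z_1,z_2,\dots$ from $G$, and accepts with probability $\kappa/183$. By (4) and Theorem 3.4(i), its output has law $\Pi_n$.

*Truncation.* By (7), there is a polynomial $B\ge1$ such that $R\le B$ and $\max_i|v_i|\le B$ with $Q_n$-probability at least $1-\eta$. Take $L=\lceil(2n+M)B/\eta\rceil$. Let $\mathcal K$ be the box in step 2, and let $\mathcal T=\{\sum_{l>L}l^{-2}|\xi_l|\le B\}$. Then $Q_n(\mathcal K\times\mathcal T)\ge1-\eta$.

On $\mathcal T$ we have $\|W-W^L\|\le B/L$. Let $\tau^L$ and $H^L$ be computed with $W^L$ in place of $W$. Then $\|\log\tau-\log\tau^L\|\le B/L$ and $|H-H^L|\le\eta$. Hence the $Q_n$-law of $(\xi_1,\dots,\xi_L,v)$ is within $O(\eta)$ in total variation of the density proportional to $\exp(H^L-\sum_{l\le L}|\xi_l|)$ on $\mathcal K$.

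*Steps 1 and 2.* On $\mathcal K$, both $\|W^L\|$ and $\|\log\tau^L\|$ are at most $A=\log(n+1)+B+BL$. For each $y$, the function $\log\tau^L(y)$ is 1-Lipschitz in the $\ell^1$ norm of the parameters. The box has a net of mesh $\eta/(4M)$ whose cardinality has polynomial logarithm. Hoeffding's inequality and a union bound give a polynomial $J$ for which $\sup_{\mathcal K}|\hat H-H^L|\le\eta$ with probability at least $1-\eta$.

The function $\hat H-\sum_{l\le L}|\xi_l|$ is always concave, with polynomial Lipschitz constant and evaluation cost. So step 2 can be performed within total variation $\eta$ in polynomial time. Its output can be coupled to agree with the corresponding coordinates of the ideal draw, except with probability $O(\eta)$.

*Step 3.* Use the same $\mathrm{Dir}(\alpha_n)$ draw $G^*$ in both samplers. The ideal $G$ and $F_x$ are the tilts of $G^*$ by $-\log\tau$ and $W(x,\cdot)-\log\tau$. By (5), replacing $W$ by $W^L$ changes each by $O(\eta)$ in total variation.

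The mass beyond the first $J$ sticks has mean $\{1-1/(M+n+1)\}^J$. Enlarge the polynomial $J$ so that this mass is at most $\eta e^{-3A}$ with probability at least $1-\eta$. The truncated tilting functions have oscillation at most $3A$, so the discarded terms have mass at most $\eta$ after any of these tilts. Thus, except with probability $O(\eta)$,
$$\|\hat G-G\|_{TV}+\sup_x\|\hat F_x-F_x\|_{TV}=O(\eta).$$

*Step 4.* Take $S=\lceil\eta^{-1/2}\rceil$. The first $S$ draws from $G$ and $\hat G$ can be coupled to agree except with probability $O(S\eta)$. The omitted factors of $\kappa$ have product $1+O(1/S)$. The two acceptance decisions therefore agree except with probability $O(\sqrt\eta)$.

In every round, each sampler accepts with probability at least $(2M+8)^{-4}/183$. The expected number of rounds is bounded, so the coupling fails before acceptance with probability $O(\sqrt\eta)$. Taking $\eta$ to be a sufficiently small multiple of $\epsilon^2$ completes the proof. ∎
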